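# When Is Greedy Trajectory Selection Safe? A Sharp Theory of Terminal Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory selectors are judged one step at a time, yet the checkpoint that gets deployed is the last one. We determine how much a selector can lose over a whole run. Suppose that every trajectory loss is convex and $\beta$-smooth and lies between $a$ and $b$ times the population risk. Training takes $T$ steps of size $\eta$. We obtain four results. First, selection by learnability inflates the usual $1/(\eta T)$ guarantee by at most a factor of order $(1+\beta^2\eta^2T)^{\delta}$, where $\delta=(b-a)/(b+a)$. Second, exact greedy selection from a fixed finite pool attains this exponent. It does so with zero calibration gap and zero selection regret at every step, so the one-step decision oracle can finish polynomially behind random sampling. The failure persists for least squares, with small-step exponent $\big((\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)\big)^2$. Third, for arbitrary selectors the sharp factor is $(1+\beta\eta T)^\delta$, and a predetermined, arbitrarily mild reweighting of a fixed data set can make the risk grow polynomially. Finally, a score that depends on the remaining horizon restores a nearly $1/(\eta T)$ guarantee on every convex pool.

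## 1 Introduction

Many data-selection methods rank candidates by an estimate of their immediate effect on a reference loss [1, 2, 3]. Shen [4] gives a local theory of this practice. There, the *learnability* of a trajectory is the one-step reduction in population surrogate risk, and its *decision utility* is the one-step reduction in decision risk. The learnability maximizer has nearly maximal decision utility when the two population gradients are aligned and the curvature term is small.

That guarantee compares candidates at a common checkpoint. After one step, different selectors stand at different checkpoints. Shen lists the comparison of selector-induced paths, randomized top-$k$ selection, and changing on-policy distributions as beyond the local theory. These questions determine whether selection is worth using, since a selector should at least finish no worse than random sampling.

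We give sharp worst-case answers for smooth convex losses. Greedy selection can fail in very favorable conditions. The scores can be exact, the surrogate and decision gradients can be positively collinear everywhere, and each candidate loss can be within one percent of the population risk at every parameter. The locally best choices can still raise the risk by a power of $T$. We identify that power and the step size at which it appears.

**Contributions.**

- **Terminal guarantees.** We bound the last-iterate risk of adaptive selectors, including randomized top-$k$ rules and on-policy sampling with bounded density ratios.
- **Exact boundary for greedy selection.** Its worst-case inflation stays bounded if and only if the accumulated curvature $\beta^2\eta^2T$ stays bounded. Beyond this threshold we determine the exponent.
- **Instability under reweighting.** Time-varying sampling weights in any fixed interval around one can destroy the nearly $1/T$ last-iterate rate of SGD.
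- **Score design.** A damped influence score, with damping set by the remaining horizon, is safe without any comparability assumption.

## 2 Related Work

**Surrogate calibration and local transfer.** Classical calibration converts surrogate excess risk into decision excess risk [5]. The cumulative bound of [4] compares the two risks along one realized path. Neither controls where a selector takes that path. Our lower bounds hold when the two risks are increasing functions of each other, so better calibration cannot remove them.

**Greedy selection and data order.** Greedy teaching [6] is known to be suboptimal as a control policy [7], and adversarial orderings can damage training [8]. Recent work studies order effects through Lie brackets [9] and shows that selectors tied on immediate gain can differ later [10]. Closest to our question, Tsipory et al. [11] study maximum-distance and maximum-residual orderings in continual linear regression. They show failure in a single pass and prove an $O(T^{-1/3})$ upper bound when repetition is allowed. We analyze the rule that minimizes the population risk itself, allow repetition, and obtain matching exponents.

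**Last-iterate analysis.** For unbiased SGD on realizable smooth convex losses, Attia et al. [12] prove the rate $T^{-1+\beta\eta/2}$. Schliserman and Koren [13] improve it to $\widetilde O(1/T)$ at every constant step size below $2/\beta$. Our upper bounds adapt the moving-comparator method of Zamani and Glineur [14], as used in [12], to biased selection. We express it through a Moreau envelope, a potential familiar from [15]. Most of the work here lies in the lower bounds. They pass error from slow to fast directions, an idea that also appears in counterexamples for parabolic equations [16].

## 3 Problem Setting

**Trajectory losses and update space.** As in [4], the accessible parameters form an affine space $\Theta_{\mathcal U}=\theta_0+\mathcal U$. All gradients are projected onto $\mathcal U$, so we identify $\Theta_{\mathcal U}$ with a Euclidean space. Each trajectory $\tau\sim\nu$ has a nonnegative convex loss $\ell_\tau$ on this space. Each loss is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz. The surrogate risk $\mathcal L=\mathbb E_\nu\ell_\tau$ is finite. The losses are *least-squares* if $\ell_\tau(\theta)=\frac12\|X_\tau\theta-y_\tau\|^2$ for matrices $X_\tau$ and vectors $y_\tau$.

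**Selectors.** A selector draws $\tau_t$ from a law that may depend on the past, and updates
$$\theta_{t+1}=\theta_t-\eta g_{\tau_t},\qquad g_\tau=\nabla\ell_\tau(\theta_t),\qquad 0\le t<T.$$
Throughout, $0<\beta\eta\le1/5$, and $\mathbb E_t$ denotes expectation given the past. Learnability and its first-order version are
$$\Lambda_\tau=\mathcal L(\theta_t)-\mathcal L(\theta_t-\eta g_\tau),\qquad \Lambda^{\rm FO}_\tau=\eta\langle\nabla\mathcal L(\theta_t),g_\tau\rangle .$$
A selector is *score-based* if, at every step, its conditional mean of $\Lambda$ or of $\Lambda^{\rm FO}$ is at least the mean under $\nu$. Greedy, softmax and randomized top-$k$ rules have this property.

**Decision risk.** The decision risk $\mathcal D$ is the negative expected reward, and $\mathcal D^*$ is its infimum. The decision utility is $U_\tau=\mathcal D(\theta_t)-\mathcal D(\theta_t-\eta g_\tau)$. The selection regret is $\max_\tau U_\tau-U_{\tau_t}$, and the calibration gap is $\kappa_{\mathcal U}=\inf_{c\ge0}\|\nabla\mathcal D-c\nabla\mathcal L\|$.

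**Comparable candidates.** Fix $0<a\le1\le b$. We use one of two conditions:
$$a\mathcal L(z)\le\ell_\tau(z)\le b\mathcal L(z)\quad\text{for all }z,\tau,\tag{A}$$
$$a\mathcal L(z)\le\mathbb E_t\,\ell_{\tau_t}(z)\le b\mathcal L(z)\quad\text{for all }z,t.\tag{B}$$
Condition (A) makes each candidate a good surrogate on its own. It holds, for example, when finitely many task losses are each mixed with a replay term proportional to $\mathcal L$. It implies (B) for every selector.

Condition (B) also holds whenever the law of $\tau_t$ has density in $[a,b]$ with respect to $\nu$. This covers bounded on-policy shift. It also covers any choice among $K$ fresh draws that is replaced by a random draw with probability $a$, in which case $b=K$.

**Benchmark and exponents.** Define
$$B_T=\inf_{u\in\Theta_{\mathcal U}}\Big\{\frac{\|\theta_0-u\|^2}{\eta T}+\mathcal L(u)\Big\},\qquad
\delta_{\rm cvx}=\frac{b-a}{b+a},\qquad
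\delta_{\rm ls}=\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^2 .$$
Up to a constant, $B_T$ is the standard guarantee for gradient descent on $\mathcal L$. Its two terms are the optimization error and the risk attainable in the update space.

## 4 Main Results

### 4.1 Terminal risk along selector-induced paths

**Theorem 1 (Terminal risk bound).** *Let $\delta=\delta_{\rm cvx}$ under (A), or $\delta=\delta_{\rm cvx}+\beta\eta$ under (B), or $\delta=\delta_{\rm ls}+\beta\eta$ under (B) with least-squares losses. There is $C=C(a,b)$ such that every selector satisfies*
$$\mathbb E\,\mathcal L(\theta_T)\le C\,(1+\beta\eta T)^{\delta}B_T,\tag{1}$$
*and every score-based selector satisfies*
$$\mathbb E\,\mathcal L(\theta_T)\le C\,(1+\beta^2\eta^2T)^{\delta}B_T.\tag{2}$$

*Proof.* See Appendix A.1.

Suppose that $\mathcal D-\mathcal D^*\le\Phi(\mathcal L)$ for a concave nondecreasing $\Phi$. By Jensen's inequality, the expected terminal decision excess risk is then at most $\Phi$ of the right-hand side. No gradient alignment is needed.

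### 4.2 When is greedy selection safe?

The factor in (2) is attained by the selector that makes the best choice at every step.

**Theorem 2 (Greedy selection attains the exponent).** *Let $a<1<b$ and $0<\gamma<\delta_{\rm cvx}$. There is $c_0=c_0(a,b,\gamma)>0$ with the following property. Whenever $\beta^2\eta^2T\ge1/c_0$, there exist a finite pool satisfying (A) with $\nu$ uniform, a common zero $\theta^*$ of its losses, and a checkpoint $\theta_0\ne\theta^*$ such that:*

1. *At every step of the greedy run, one candidate is the unique maximizer of both $\Lambda$ and $\Lambda^{\rm FO}$ over the whole pool.*
2. *The run ends with*
$$\mathcal L(\theta_T)\ge c_0\,(\beta^2\eta^2T)^{\gamma}\Big(\frac{\|\theta_0-\theta^*\|^2}{\eta T}+\mathcal L(\theta_0)\Big).\tag{3}$$

*If $\gamma<\delta_{\rm ls}$, the losses can be taken to be least-squares.*

*Proof.* See Appendices A.2 and A.3.

The two terms in (3) correspond to $u=\theta^*$ and $u=\theta_0$ in $B_T$. Thus neither term of $B_T$ escapes the inflation.

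**Mechanism.** Take $\beta$ of order one, and let $s$ be $\eta$ times the number of remaining steps. We construct a path that passes error from flat to steep directions, so that the risk is about $s^{-\gamma}$. One step along it costs about $\eta\mathcal L/s$. Auxiliary coordinates act as a clock, and they charge about $\eta^2\mathcal L$ for any candidate used out of turn. Greedy selection therefore follows the harmful path until $s\approx1/\eta$.

**Corollary 3 (The decision oracle loses to random sampling).** *In Theorem 2 there is a decision problem with rewards in $\{0,1\}$ such that $\kappa_{\mathcal U}\equiv0$ and the greedy run has zero selection regret at every step. With $R=\|\theta_0-\theta^*\|$,*
$$\mathcal D(\theta_T^{\rm greedy})-\mathcal D^*\ge \frac{c_0}{2}(\beta^2\eta^2T)^\gamma\frac{R^2}{\eta T},\qquad
\mathbb E\,\mathcal D(\theta_T^{\rm random})-\mathcal D^*\le C(1+\beta\eta T)^{\beta\eta}\frac{R^2}{\eta T}.$$

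*Proof.* See Appendix A.4.

By Theorem 1 of [13], the second bound improves to $R^2/(\eta T)$ times logarithmic factors. For example, take $b/a=9$ and a constant step size. Random sampling then has rate $T^{-1+o(1)}$, while the worst-case rate of greedy selection is $T^{-1/5+o(1)}$.

***Joint interpretation.*** For pools satisfying (A) with $a<1<b$:

(i) greedy selection keeps the guarantee $O(B_T)$ exactly when $\eta=O(1/(\beta\sqrt T))$; and

(ii) at larger steps its worst-case inflation is $(\beta^2\eta^2T)^{\delta_{\rm cvx}-o(1)}$, which neither the calibration gap nor the selection regret detects.

### 4.3 The role of the sampling schedule

Without the score-based property, the larger factor in (1) is attained. This factor depends on the step size only through $\eta T$, so smaller steps over the same training time do not help.

**Theorem 4 (Predetermined schedules attain the exponent).** *Let $a<1<b$ and $0<\gamma<\delta_{\rm cvx}$. There is $c_0=c_0(a,b,\gamma)>0$ such that, whenever $\beta\eta T\ge1/c_0$, each of the following settings contains an instance with a common zero $\theta^*\neq\theta_0$ and*
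$$\mathbb E\,\mathcal L(\theta_T)\ge c_0\,(\beta\eta T)^{\gamma}\Big(\frac{\|\theta_0-\theta^*\|^2}{\eta T}+\mathcal L(\theta_0)\Big).\tag{4}$$

1. *A fixed sequence of candidates is taken from a finite pool satisfying (A). If $\gamma<\delta_{\rm ls}$, the losses can be least-squares.*
2. *The $\tau_t$ are independent, with predetermined densities in $[a,b]$ with respect to $\nu$. The dimension and the number of trajectories are $O(\log(\beta\eta T))$.*

*Proof.* See Appendix A.5.

### 4.4 Consequence for score design

The proof of Theorem 1 suggests what a selector should score instead. Define
$$h_t=(2-\beta\eta)\,\eta\,\big(T-t+\lceil1/(\beta\eta)\rceil\big),\qquad
z_t=\arg\min_z\big\{\|\theta_t-z\|^2+2h_t\mathcal L(z)\big\},$$
and the *horizon-aware score*
$$\Lambda_\tau^{\rm H}=2\langle g_\tau,\theta_t-z_t\rangle-\eta\|g_\tau\|^2 .$$

**Proposition 5 (Safe selection).** *Let $\beta\eta T\ge1$, and assume neither (A) nor (B). If $\mathbb E_t\Lambda^{\rm H}_{\tau_t}\ge\mathbb E_\nu\Lambda^{\rm H}_\tau$ at every step, then*
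$$\mathbb E\,\mathcal L(\theta_T)\le32\,(\beta\eta T)^{\beta\eta}B_T.$$

*Proof.* See Appendix A.6.

The inflation is bounded once $\beta\eta\le1/\log T$, whereas greedy selection needs $\beta\eta=O(1/\sqrt T)$. A selector may also maximize decision utility among the candidates whose score is at least average, and it keeps this guarantee.

The score is the teaching score of [6] with a moving proximal target. If $\mathcal L$ is quadratic with Hessian $H$, then
$$\theta_t-z_t=(H+h_t^{-1}I)^{-1}\nabla\mathcal L(\theta_t).$$
Its first term is then a damped influence function [17], with damping inversely proportional to the remaining training time.

## 5 Limitations

The results are worst-case statements for convex losses, constant steps and exact population scores. We report no experiments. The bounds control risk rather than excess risk, so they are most informative near interpolation. They concern the last iterate, and averaging the iterates removes the inflation in this convex setting.

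Sharpness refers to exponents. Under (A), the convex exponent is exact at every admissible step size. Under (B), and for least squares, the upper and lower exponents differ by at most $\beta\eta$. The instance in Theorem 2 has dimension of order $T$, and its selector must update at every step. The least-squares instances use candidates with several rows. We do not determine the exponent for reweighting single rows.

## 6 Conclusion

Perfect local transfer and zero one-step regret do not guarantee a good final checkpoint. On comparable convex pools, the worst-case cost of greedy selection is the accumulated curvature raised to the power $(b-a)/(b+a)$. The cost disappears at steps of order $1/\sqrt T$, and a horizon-aware score avoids it at much larger steps. Estimating that score from finite probes in nonconvex models remains open.

## A Proofs

We use two standard facts. First, a nonnegative $\beta$-smooth function satisfies
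$$\|\nabla f\|^2\le2\beta f,\qquad f(x+z)\le2f(x)+\beta\|z\|^2.\tag{5}$$
Second, the Moreau envelope $\operatorname{env}\varphi(x)=\min_z\{\varphi(z)+\frac12\|x-z\|^2\}$ of a finite convex function $\varphi$ is convex, $1$-smooth and at most $\varphi$. Its gradient at $x$ equals $g$ if and only if $g\in\partial\varphi(x-g)$. Moreover, $\operatorname{env}\varphi(x)\ge\varphi(x)-\frac12\|v\|^2$ for every $v\in\partial\varphi(x)$.

### A.1 Proof of Theorem 1

For a constant $c>0$, define
$$V_k(\theta)=\min_z\big\{\|\theta-z\|^2+2\eta ck\,\mathcal L(z)\big\}.$$
In each of the three cases we find $c\in[b/2,3b]$ and $\alpha\in(0,1]$, with $\alpha\ge1-\delta$, such that
$$\mathbb E_tV_{k-1}(\theta_{t+1})\le e^{-\alpha/k}V_k(\theta_t)\qquad(k\ge1).\tag{6}$$
Write $\theta,\theta^+,\ell,g$ for $\theta_t,\theta_{t+1},\ell_{\tau_t},g_{\tau_t}$. Let $z$ attain $V_k(\theta)$.

**Contraction under (A).** Take $c=a+b$, $h=a/c\le\frac12$ and $\alpha=2h$. Convexity and the descent inequality $\ell(\theta^+)\le\ell(\theta)-\frac\eta2\|g\|^2$ give
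$$\|\theta^+-z\|^2\le\|\theta-z\|^2+2\eta\big(\ell(z)-\ell(\theta^+)\big)\le\|\theta-z\|^2+2\eta\big(b\mathcal L(z)-a\mathcal L(\theta^+)\big).$$
Test the minimum defining $V_{k-1}(\theta^+)$ at $(1-\mu)z+\mu\theta^+$, where $\mu=h/k$. This gives
$$V_{k-1}(\theta^+)\le(1-\mu)^2\|\theta^+-z\|^2+2\eta c(k-1)\big[(1-\mu)\mathcal L(z)+\mu\mathcal L(\theta^+)\big].$$
Substitute the first display into the second. The coefficient of $\mathcal L(\theta^+)$ is $2\eta a[1-1/k-(1-h/k)^2]\le0$. The coefficient of $\mathcal L(z)$ is
$$2\eta c(1-\mu)\big[(1-\mu)(1-h)+k-1\big]\le2\eta ck(1-\mu)^2.$$
Hence $V_{k-1}(\theta^+)\le(1-\mu)^2V_k(\theta)$, which implies (6).

**Contraction under (B).** Optimality of $z$ gives $\theta-z=\eta ck\nabla\mathcal L(z)$. Thus $V_k(\theta)=\eta ckW$, where
$$W=\langle\nabla\mathcal L(z),\theta-z\rangle+2\mathcal L(z)\le\mathcal L(\theta)+\mathcal L(z).$$
Testing $V_{k-1}(\theta^+)$ at the same $z$ shows that $\mathbb E_tV_{k-1}(\theta^+)\le(1-\alpha/k)V_k(\theta)$ whenever
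$$\mathbb E_t\big[2\langle g,\theta-z\rangle-\eta\|g\|^2\big]\ge\alpha cW-2c\mathcal L(z).\tag{7}$$
Put $a'=a(1-\beta\eta)$. For every $z$ determined by the past, convexity, (5) and (B) give
$$\mathbb E_t\big[2\langle g,\theta-z\rangle-\eta\|g\|^2\big]\ge2a'\mathcal L(\theta)-2b\mathcal L(z).\tag{8}$$
This proves (7) with $c=a'+b$ and $\alpha=2a'/c\ge1-\delta_{\rm cvx}-\beta\eta$.

**Contraction for least squares.** Put $\bar\theta=(\theta,1)$ and $\bar z=(z,1)$. Write $\mathcal L=\frac12\bar\theta^\top H\bar\theta$ and $\mathbb E_t\ell=\frac12\bar\theta^\top A\bar\theta$. By scaling and continuity, (B) gives $aH\preceq A\preceq bH$. Here $W=\bar z^\top H\bar\theta$, and the left side of (7) is at least $(2-\beta\eta)\bar\theta^\top A\bar\theta-2\bar\theta^\top A\bar z$.

After diagonalizing $A$ and $H$ simultaneously by congruence, it suffices to check
$$(2-\beta\eta)wx^2-2\big(w+\tfrac{\alpha c}2\big)xy+cy^2\ge0\qquad(x,y\in\mathbb R,\ w\in[a,b]).$$
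Take $c=(\sqrt a+\sqrt b)^2/(2-\beta\eta)$ and $\alpha c=2\sqrt{ab}$. The discriminant condition becomes $(w-a)(w-b)\le0$, which holds. This gives (6) with $\alpha=(1-\beta\eta/2)(1-\delta_{\rm ls})$.

**The last iterate.** Let $1\le n\le T$. Iterating (6) and using $V_T(\theta_0)\le6b\eta TB_T$ gives
$$\mathbb EV_n(\theta_{T-n})\le\Big(\frac{n+1}{T+1}\Big)^\alpha V_T(\theta_0)\le12b\,(n/T)^\alpha\eta TB_T.$$
Let $z$ attain $V_n(\theta_{T-n})$, and sum (8) over the last $n$ steps. The left sides telescope, and $b\le2c$, so
$$2\eta a'\sum_{t=T-n}^{T-1}\mathbb E\mathcal L(\theta_t)\le2\,\mathbb EV_n(\theta_{T-n}).$$
Hence some $t$ in this window satisfies $\mathbb E\mathcal L(\theta_t)\le(12b/a')(T/n)^\delta B_T$.

Smoothness and (5) give
$$\mathcal L(\theta^+)\le\mathcal L(\theta)-\eta\langle\nabla\mathcal L(\theta),g\rangle+\beta^2\eta^2\ell(\theta),\qquad|\langle\nabla\mathcal L(\theta),g\rangle|\le\beta\big(\mathcal L(\theta)+\ell(\theta)\big).$$
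Therefore every selector satisfies $\mathbb E_t\mathcal L(\theta^+)\le(1+3b\iota)\mathcal L(\theta)$ with $\iota=\beta\eta$.

A score-based selector satisfies the same inequality with $\iota=\beta^2\eta^2$. For the score $\Lambda^{\rm FO}$, the inner product has nonnegative mean. For the score $\Lambda$, the quantity $\mathbb E_t\mathcal L(\theta^+)$ is at most its value under $\nu$, where the inner product again has nonnegative mean.

Choose $n=\min\{T,\lceil1/\iota\rceil\}$. The expected risk grows by at most $e^{6b}$ within the window, and $T/n\le1+\iota T$. This proves (1) and (2). ∎

### A.2 Risk cascades

Multiplying the losses by a constant and dividing $\eta$ by that constant preserves the iterates and inequalities (3) and (4). In the lower bounds we therefore take $\beta=2$ and $\eta\le1/10$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $a,b,\gamma$. For $0<\sigma\le\eta T$, put
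$$S=\eta T,\qquad M=1+\log(S/\sigma),\qquad s_t=\sigma+\eta(T-t)\in[\sigma,2S].$$

**Proposition 6 (Risk cascade).** *Let $a<1<b$ and $0<\gamma<\delta_{\rm cvx}$. There are constants $a<a_1<1<b_1<b$, $\varepsilon_0>0$ and $C_1$ such that the following holds whenever $C_1M\le\sigma\le S$.*

*In some dimension $d\lesssim M$, there exist a matrix $Q$, a unit vector $\mathbf n$, points $x_0,\dots,x_T$, and a convex $1$-smooth $G\ge0$ with $G(0)=0$. Write*
$$F(x)=G(Qx),\quad F_t=F(x_t),\quad N_t=\langle\nabla G(Qx_t),\mathbf n\rangle,\quad v_t=(x_t-x_{t+1})/\eta .$$
*These objects satisfy:*

- **(P1)** *$\|Q\|^2\lesssim1/\sigma$, $\ \|x_0\|^2\lesssim S^{1-\gamma}$, and $F_t\asymp s_t^{-\gamma}$.*
- **(P2)** *$N_t\gtrsim\sqrt{F_t/M}$.*
- **(P3)** *If $t<T$, $0\le\varepsilon\le\varepsilon_0$ and $G(w)\le4F_t$, then some convex $1$-smooth $f$ satisfies $a_1F\le f\le b_1F$ and $\nabla f(x_t)=v_t-\varepsilon Q^\top\nabla G(w)$.*

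*If $\gamma<\delta_{\rm ls}$, then $G$ and every $f$ can be taken to be quadratic forms.*

**Proof for convex losses.**

*Step 1: a kernel.* Put $\alpha=1-\gamma$ and $h=\alpha/2$. Since $a/(a+b)<h<1/2$, we can shrink $[a,b]$ continuously toward $1$ and find $a<a_2<1<b_2<b$ with
$$\frac{a_2}{a_2+b_2}<h<\frac{a_2}{b_2}.$$
For a large constant $q$, set $k_1=(b_2-a_2)/q$ and $k_0=a_2/h-b_2+k_1$. Then $0<k_0<a_2$. Define a symmetric kernel by
$$\Gamma(s,s')=s^\alpha\big[k_0+b_2(s'/s)-k_1(s'/s)^q\big]\qquad(s\ge s'>0).$$
It can be written as
$$\Gamma(s,s')=k_0s^\alpha+k_0s'^\alpha+(ss')^hJ\big(\log(s/s')\big),$$
where $J(x)=-k_0e^{-h|x|}+b_2e^{-(1-h)|x|}-k_1e^{-(q-h)|x|}$. The Fourier transform of $J$ satisfies
$$\tfrac12\widehat J(\xi)=-\frac{k_0h}{h^2+\xi^2}+\frac{b_2(1-h)}{(1-h)^2+\xi^2}-\frac{k_1(q-h)}{(q-h)^2+\xi^2}.$$
The three signed numerators sum to zero. Over the common denominator, the numerator is therefore affine in $\xi^2$. Its slope is $k_0h^3-b_2(1-h)^3+k_1(q-h)^3$, which is positive for large $q$. Also,
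$$\lim_{q\to\infty}\tfrac12\widehat J(0)=\frac{b_2h-a_2(1-h)}{h^2(1-h)}>0.$$
We fix $q$ so large that $\widehat J>0$ everywhere.

Next let $\omega(s,s')=s'^{\,\gamma}\,\partial_s\Gamma(s,s')$. With $r=s'/s$,
$$\omega=\begin{cases}b_2-(b_2-a_2)r^{1-q},&r\ge1,\\ r^\gamma\big[\alpha k_0-\gamma b_2r+k_1(q-\alpha)r^q\big],&r\le1.\end{cases}$$
The bracket is convex in $r$ and at least $-b_2$. It equals $\alpha k_0<a_2$ at $r=0$ and $a_2$ at $r=1$. Hence $\omega$ is a continuous function of $r$ with
$$|\omega|\le b_2\min\{1,r^\gamma\},\qquad\omega=a_2\ \text{ at }r=1.\tag{9}$$
Fix $a_3\in(a,a_2)$. Then fix $\rho\in(0,\frac14]$ so that $\omega\ge a_3$ whenever $|\log r|\le3\rho$.

*Step 2: the path.* Let $\sigma_i=\sigma e^{i\rho}$ for $0\le i<d$, where $d$ is least with $\sigma_{d-1}\ge2S$. For $z\in\mathbb R^d$, put $Z^2=\sum_iz_i^2\sigma_i^\alpha$. The function $\widehat J$ is positive, and it is bounded below on $[-\pi/\rho,\pi/\rho]$. Fourier inversion and Parseval's identity on that interval give
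$$\sum_{i,j}z_iz_j(\sigma_i\sigma_j)^hJ\big((i-j)\rho\big)\gtrsim Z^2.$$
The other terms of $\Gamma$ contribute $2k_0(\sum z_i)(\sum z_i\sigma_i^\alpha)$. By Cauchy–Schwarz, this is $O(S^hZ\,|\sum z_i|)$. For a large constant $C_0$ we therefore have
$$\sum_{i,j}z_iz_j\big(\Gamma(\sigma_i,\sigma_j)+C_0S^\alpha\big)\gtrsim Z^2 .$$
Let $P_0,\dots,P_{d-1}$ be a basis of $\mathbb R^d$ with this Gram matrix, and let $(u_i)$ be its dual basis. Inverting the matrix inequality gives
$$\Big\|\sum_iz_iu_i\Big\|^2\lesssim\sum_iz_i^2\sigma_i^{-\alpha}.\tag{10}$$

Let $X(s)$ be piecewise affine with $X(\sigma_i)=P_i$, and set $x_t=X(s_t)$. Then $\|x_0\|^2\lesssim S^\alpha$ and $x_T=P_0$. The coordinates $\langle u_i,x_t\rangle$ are nonnegative and sum to one. Call $i$ *active* if its coordinate is positive. At most two indices are active, and they satisfy $|\log(\sigma_i/s_t)|\le\rho$.

Put $m_i=\sigma_i^{-\gamma}$ and expand $v_t=\sum_i\omega_im_iu_i$, so that $\omega_i=\langle v_t,P_i\rangle/m_i$. The vector $v_t$ is the average of $X'$ over $[s_{t+1},s_t]$. On each segment, $\langle X',P_i\rangle$ is the average of $\partial_s\Gamma(s,\sigma_i)$ over that segment. For large $\sigma$, it follows that $\omega_i$ is an average of $\omega(s,\sigma_i)$ over values $s$ with $|\log(s/s_t)|\le2\rho$. By (9),
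$$|\omega_i|\le b_2\min\{1,2(\sigma_i/s_t)^\gamma\},\qquad\omega_i\ge a_3\ \text{ for active }i.\tag{11}$$
Summing geometric series, and using $\|P_{j+1}-P_j\|^2\lesssim\sigma_j^\alpha$, we obtain
$$\sum_im_i\omega_i^2\lesssim s_t^{-\gamma},\qquad\|v_t\|^2\lesssim s_t^{-1-\gamma}.\tag{12}$$

*Step 3: the risk.* For a small constant $\chi\le\frac14$, let $\psi(y)=\max_{|o|\le1}(oy-\chi o^2/2)$ be the Huber function. Define
$$(Qx)_i=\sqrt{m_i/\chi}\,\langle u_i,x\rangle,\qquad G(y)=\sum_im_i\psi\big(\sqrt{\chi/m_i}\,y_i\big),\qquad\mathbf n=d^{-1/2}(1,\dots,1).$$
Then $G$ is $1$-smooth, and $F(x)=\sum_im_i\psi(\langle u_i,x\rangle)$. Inequality (10) gives $\|Q\|^2\lesssim1/(\chi\sigma)$.

Some coordinate of $x_t$ is at least $\frac12$, and there $\psi\ge\frac38$ and $\psi'=1$. Hence $F_t\asymp s_t^{-\gamma}$, with constants independent of $\chi$. All entries of $\nabla G(Qx_t)$ are nonnegative, and one active entry equals $\sqrt{\chi m_i}$. This proves (P1) and (P2).

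*Step 4: the losses.* Let $g=v_t-\varepsilon Q^\top\nabla G(w)$. Then $g=\sum_i\widetilde\omega_im_iu_i$ with $\widetilde\omega_i=\omega_i-\varepsilon o_i$, where
$$|o_i|\le1,\qquad\chi\sum_im_io_i^2=\|\nabla G(w)\|^2\le8F_t.$$
Fix $b_1\in(b_2,b)$ and $a<a_1<a_4<a_3$. For small $\varepsilon_0$ we have $|\widetilde\omega_i|\le b_1$. Taking $o=\widetilde\omega_i/b_1$ in the definition of $\psi$ shows that the affine function
$$A(x)=\langle g,x\rangle-\frac{\chi}{2b_1}\sum_im_i\widetilde\omega_i^2$$
satisfies $A\le b_1F$. By (11) and (12),
$$A(x_t)\ge\big(a_3-\varepsilon-8\varepsilon^2-O(\chi)\big)F_t.$$
Fix $\chi$ and $\varepsilon_0$ so that this is at least $\frac12(a_3+a_4)F_t$.

We have $\|g\|^2\lesssim F_t/\sigma$, and $F$ is $O(1/\sigma)$-smooth. Thus both $A$ and $F$ change by $O(F_t/\sigma)$ between $x_t$ and $x_t-g$. For large $C_1$, it follows that $A\ge a_4F$ at $x_t-g$. So $g$ is a subgradient of $\max\{a_4F,A\}$ at that point.

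The function $f=\operatorname{env}\max\{a_4F,A\}$ therefore has $\nabla f(x_t)=g$ and $f\le b_1F$. Also,
$$f\ge\operatorname{env}(a_4F)\ge a_4F-\tfrac12\|\nabla F\|^2\ge\big(a_4-O(1/\sigma)\big)F\ge a_1F.$$
This proves (P3).

**Proof for least squares.** Choose $a<a_2<1<b_2<b$ so that the exponent $\delta_{\rm ls}$ of $[a_2,b_2]$ equals $\gamma$. Put
$$p=\sqrt{a_2b_2},\qquad c=\tfrac12(\sqrt{a_2}+\sqrt{b_2})^2,\qquad\phi(u)=(1+cu)e^{-pu}.$$
Then $\alpha:=1-\gamma=2p/c$. With $\xi=cu$, direct computation gives
$$(\phi'-a_2\phi)(\phi'-b_2\phi)=c^2e^{-\alpha\xi}(\alpha\xi^2-2\gamma\xi-\gamma)=-c^2\xi^{1-\gamma}\frac{d}{d\xi}\big[\xi^\gamma(1+\xi)e^{-\alpha\xi}\big].$$
Let $m$ and $r$ be the midpoint and radius of $[a_2,b_2]$. Integrating against $u^{\gamma-1}$ yields
$$\int_0^\infty u^{\gamma-1}(\phi'-m\phi)^2\,du=r^2\int_0^\infty u^{\gamma-1}\phi^2\,du.\tag{13}$$
Fix $r<r'<r''$ such that $[a_1,b_1]:=[m-r'',m+r'']\subset(a,b)$.

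For a small constant $\rho$, let $\lambda_i$ run over the integer powers of $e^\rho$ in $[\rho/S,\,1/(\rho\sigma)]$. Take $Q=\operatorname{diag}(\sqrt{\lambda_i})$, $G=\frac12\|\cdot\|^2$, and $\mathbf n$ as before. Define
$$y(s)_i=\lambda_i^{\gamma/2}\phi(\lambda_is),\qquad z(s)_i=\lambda_i^{\gamma/2}\phi'(\lambda_is),\qquad x_t=Q^{-1}y(s_t).$$
The quantities $\rho s^\gamma\|z(s)-my(s)\|^2$ and $\rho s^\gamma\|y(s)\|^2$ are Riemann sums, in the variable $\log u$, for the two integrals in (13). Their mesh is $\rho$, and their range contains $u\in[2\rho,1/\rho]$ for every $s\in[\sigma,2S]$. The integrands are continuous and decay at least exponentially in $|\log u|$. The sums therefore converge uniformly as $\rho\to0$.

Fix $\rho$ so that, for all $s\in[\sigma,2S]$,
$$\|y(s)\|^2\asymp s^{-\gamma},\qquad\|z(s)-my(s)\|\le r'\|y(s)\|.$$
Since $\phi$ is bounded, $\|x_0\|^2\lesssim\sum_i\lambda_i^{\gamma-1}\lesssim S^{1-\gamma}$. This gives (P1). Positivity of the entries of $y$ gives (P2).

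We have $v_t=Q\bar z$, where $\bar z$ is the average of $z(s)$ over $[s_{t+1},s_t]$. The same Riemann-sum argument gives $\|z'(s)\|\lesssim s^{-1-\gamma/2}$. Also, $G(w)\le4F_t$ means $\|w\|\le2\|y(s_t)\|$. For large $C_1$ and small $\varepsilon_0$, it follows that
$$\|\bar z-\varepsilon w-my(s_t)\|\le r''\|y(s_t)\|.$$
A multiple of a reflection therefore gives a symmetric matrix $B$ with $\|B\|\le r''$ and $(mI+B)y(s_t)=\bar z-\varepsilon w$. The form $f(x)=\frac12(Qx)^\top(mI+B)Qx$ satisfies (P3). It is $1$-smooth because $b\|Q\|^2\le1$ for large $C_1$. ∎

### A.3 Proof of Theorem 2

Take a cascade with $\sigma=C_2\log(\eta^2T)/\eta$, where the large constant $C_2$ is fixed last. For large $\eta^2T$ we have $C_2M/\eta\le\sigma\le S$. Fix a constant $0<\varepsilon\le\min\{\varepsilon_0,\frac1{100},1-a_1\}$ such that $a_1>a(1+\varepsilon)$ and $b_1+6\varepsilon<b$.

**A gradient bound.** Every differentiable convex $f$ with $0\le f\le bF$ satisfies
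$$\|\nabla f(x_t)\|^2\lesssim F_t/\sigma.\tag{14}$$
Indeed, for $\|z\|^2=\sigma F_t$, convexity and (5) give
$$\langle\nabla f(x_t),z\rangle\le f(x_t+z)\le b(2F_t+\|Qz\|^2)\lesssim F_t.$$
By (P3) with zero perturbation, (14) also bounds $\|v_t\|^2$. Thus $|N_{t+1}-N_t|\le\eta\|Q\|\|v_t\|\lesssim\eta\sqrt{F_t}/\sigma$. By (P2), we get $N_{t+1}\le1.01N_t$ for large $C_2$.

**The clock.** The function $\phi_t(r)=\langle\nabla G(Qx_t+r\mathbf n),\mathbf n\rangle$ is nondecreasing and $1$-Lipschitz, and $\phi_t(0)=N_t>0$. Let $r_t>0$ be the unique solution of
$$(1-\eta)r_t=\eta\varepsilon\,\phi_t(r_t).$$
Set $\xi_t=\eta\varepsilon N_t$ and $\mu_t=r_{t+1}/((1-\eta)r_t)$. From $N_t\le\phi_t(r_t)\le N_t+r_t$ we obtain
$$\xi_t\le(1-\eta)r_t,\qquad r_t\le1.12\,\xi_t,\qquad r_{t+1}\le1.14\,\xi_t,\qquad0<\mu_t\le1.14.\tag{15}$$
By (5), $G(Qx_t+r_t\mathbf n)\le2F_t+r_t^2\le4F_t$. Let $f_t$ be the function given by (P3) for $w=Qx_t+r_t\mathbf n$.

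**The pool.** The parameter is $\theta=(x,\zeta)$, with $\zeta=(\zeta_0,\dots,\zeta_T,\zeta_*)$. Define
$$\ell_k=f_k(x)+\varepsilon G\big(Qx+(\zeta_k-\mu_k\zeta_{k+1})\mathbf n\big)+\tfrac12\|\zeta\|^2\qquad(0\le k<T),$$
$$\ell_\pm=(1-\varepsilon)F(x)+\varepsilon G(Qx\pm\zeta_*\mathbf n)+\tfrac12\|\zeta\|^2 .$$
These losses are nonnegative, convex and $2$-smooth, and they vanish at $\theta^*=0$. In the least-squares case they are positive semidefinite quadratic forms.

Put $\mathcal E=F(x)+\frac12\|\zeta\|^2$ and $\mathcal L_0=\frac12(\ell_++\ell_-)$. Convexity and smoothness of $G$, together with (5), give
$$\mathcal E\le\mathcal L_0\le\mathcal E+\tfrac\varepsilon2\zeta_*^2\le(1+\varepsilon)\mathcal E,\qquad a_1\mathcal E\le\ell_\tau\le(b_1+6\varepsilon)\mathcal E.\tag{16}$$
We first compute the scores with $\mathcal L_0$ in place of $\mathcal L$.

**The intended update.** Let $\theta_t$ have $x=x_t$ and $\zeta_t=r_t$, with all other clock coordinates zero. At this point the $x$-gradient of $\ell_t$ is $v_t$. Its update gives
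$$\zeta_t^+=(1-\eta)r_t-\eta\varepsilon\phi_t(r_t)=0,\qquad\zeta_{t+1}^+=\eta\varepsilon\mu_t\phi_t(r_t)=r_{t+1}.$$
So candidate $t$ maps $\theta_t$ to $\theta_{t+1}$, and $\|\zeta^+\|^2\le1.3\,\xi_t^2$.

**All other updates.** There are two cases.

- For $\ell_\pm$, and for $\ell_k$ with $k\notin\{t-1,t\}$, the argument of $G$ is $Qx_t$. Then $\zeta_t^+=(1-\eta)r_t$, and the coordinate $\zeta_*^+$ or $\zeta_k^+$ has modulus $\xi_t$.
- For $k=t-1$, the derivative of $G$ along $\mathbf n$ is $\phi_t(-\mu_{t-1}r_t)\ge0.99N_t$. Then $\zeta_t^+\ge(1-\eta)r_t$ and $|\zeta_{t-1}^+|\ge0.99\,\xi_t$.

By (15), every candidate other than $t$ therefore has
$$\zeta_t^+\ge\xi_t,\qquad\|\zeta^+\|^2\ge1.9\,\xi_t^2.$$

**Comparison of scores.** By (14), (5) and (P1), every candidate has $\|\nabla_x\ell_\tau(\theta_t)\|^2\lesssim F_t/\sigma$. Hence both $|F(x^+)-F_t|$ and $\eta|\langle\nabla F(x_t),\nabla_x\ell_\tau(\theta_t)\rangle|$ are $O(\eta F_t/\sigma)$. By (P2), $\xi_t^2\gtrsim\eta^2F_t/M$. For large $C_2$, both quantities are thus at most $\xi_t^2/10$.

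By (16), the value of $\mathcal L_0$ after the update is at most $F_t+0.75\,\xi_t^2$ for candidate $t$. It is at least $F_t+0.85\,\xi_t^2$ for every other candidate.

Since $\nabla\mathcal L_0(\theta_t)=\nabla\mathcal E(\theta_t)$, the first-order score is
$$\eta\langle\nabla F(x_t),\nabla_x\ell_\tau(\theta_t)\rangle+r_t(r_t-\zeta_t^+).$$
It is at least $r_t^2-0.1\,\xi_t^2$ for candidate $t$, and at most $r_t^2-0.9\,\xi_t^2$ for the others. So candidate $t$ wins strictly under both scores.

**Conclusion.** Form the pool from one copy of each $\ell_k$ and $n$ copies of each of $\ell_+$ and $\ell_-$. Let $\mathcal L$ be its average. As $n\to\infty$, we have $|\mathcal L-\mathcal L_0|\le o(1)\,\mathcal E$ uniformly, and $\nabla\mathcal L\to\nabla\mathcal L_0$ pointwise. For large $n$, the finitely many strict comparisons persist, and (16) gives (A).

The greedy run is therefore $\theta_0,\dots,\theta_T$. By (P1),
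$$\mathcal L(\theta_T)\gtrsim\sigma^{-\gamma},\qquad\frac{\|\theta_0\|^2}{S}+\mathcal L(\theta_0)\lesssim S^{-\gamma}.$$
The ratio is at least a constant times $(\eta^2T/\log(\eta^2T))^\gamma$. Running the construction with a slightly larger admissible $\gamma$ absorbs the logarithm and gives (3). ∎

### A.4 Proof of Corollary 3

Replace each loss by $\lambda^2\ell_\tau(\cdot/\lambda)$, and replace $\theta_0$ by $\lambda\theta_0$. This preserves smoothness, the rankings and (3), so we may assume $\mathcal L(\theta_T^{\rm greedy})\le1$.

Let the policy choose between two actions with rewards one and zero, taking the first with probability $e^{-\mathcal L(\theta)}$. Then $\mathcal D-\mathcal D^*=1-e^{-\mathcal L}$ and $\nabla\mathcal D=e^{-\mathcal L}\nabla\mathcal L$. Hence $\kappa_{\mathcal U}\equiv0$, and $U$ and $\Lambda$ rank the candidates identically.

The first bound follows from $1-e^{-x}\ge x/2$ on $[0,1]$. The second follows from $1-e^{-x}\le x$ and (1), since random sampling satisfies (B) with $a=b=1$. ∎

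### A.5 Proof of Theorem 4

Take $\sigma=C_2\log S$ for a large constant $C_2$, so that $C_2M\le\sigma\le S$ for large $S$. Set $\theta_0=x_0$ and $\theta^*=0$. As in Appendix A.3, it suffices to prove $\mathcal L(\theta_0)\lesssim S^{-\gamma}$ and $\mathbb E\mathcal L(\theta_T)\gtrsim\sigma^{-\gamma}$.

**Part 1.** Let $f_t$ be given by (P3) with $\varepsilon=0$. Form the pool from these functions and sufficiently many copies of $F$, so that (A) holds. Using $f_t$ at step $t$ gives $\theta_t=x_t$. Property (P1) completes the proof.

**Part 2.** We use the notation of Step 2 of the convex cascade. Fix $0<\varepsilon<a_3-a$. Put $p=p_0/(d+1)$ for a small constant $p_0$, and define
$$\varphi_i(x)=\frac{m_i}{p}|\langle u_i,x\rangle|\quad(0\le i<d),\qquad\varphi_*=\varepsilon\sum_i\varphi_i,\qquad\ell_\tau=\operatorname{env}\varphi_\tau.$$
Each of these trajectories has probability $p$. A further trajectory, with $\varphi=0$, has probability $1-p_0$. For small $p_0$, any weights in $[a,b]$ on the first $d+1$ trajectories extend to a probability density with values in $[a,b]$. Since $\ell_\tau\le\varphi_\tau$, we have $\mathcal L(x_0)\lesssim S^{-\gamma}$.

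*The schedule.* At time $t$, let $I=\{i:2b_2(\sigma_i/s_t)^\gamma\le\varepsilon\}$. These indices are inactive, and (11) gives $|\omega_i|\le\varepsilon$ on $I$. Choose weights $w_\tau\in[a,b]$ and subgradients $v^\tau\in\partial\varphi_\tau(x_t)$ as follows.

| Trajectory | $w_\tau$ | $p\,v^\tau$ |
|---|---|---|
| active $i$ | $\omega_i-\varepsilon$ | $m_iu_i$ |
| inactive $i\notin I$ | $b$ | $(\omega_i/b)\,m_iu_i$ |
| $i\in I$ | $1$ | $0$ |
| $*$ | $1$ | $\sum_{i\in I}\omega_im_iu_i+\varepsilon\sum_{i\text{ active}}m_iu_i$ |

These choices are deterministic, and $\mathbb E\,v^{\tau_t}=v_t$. By (10), $\|m_iu_i\|^2\lesssim\sigma_i^{-1-\gamma}$, so
$$\sum_{i\notin I}\|m_iu_i\|\lesssim s_t^{-(1+\gamma)/2}.$$
By (12), the vector $pv^*=v_t-\sum_iw_ipv^i$ obeys the same bound. Since $1/p\lesssim M$, we conclude that
$$\mathbb E\|v^{\tau_t}\|^2\lesssim Ms_t^{-1-\gamma}.$$

*Tracking.* Write $\Delta_t=\theta_t-x_t$, $g=g_{\tau_t}$ and $v=v^{\tau_t}$. We have $g\in\partial\varphi_{\tau_t}(\theta_t-g)$, so monotonicity of the subdifferential gives
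$$\langle g-v,\Delta_t\rangle\ge\langle g-v,g\rangle\ge\tfrac12\|g\|^2-\tfrac12\|v\|^2.$$
Using $\mathbb E_tv=v_t$ and $\eta\le\frac12$, we get
$$\mathbb E_t\|\Delta_{t+1}\|^2=\|\Delta_t\|^2-2\eta\,\mathbb E_t\langle g-v,\Delta_t\rangle+\eta^2\mathbb E_t\|g-v_t\|^2\le\|\Delta_t\|^2+2\eta\,\mathbb E\|v\|^2.$$
Summing over $t$ gives $\mathbb E\|\Delta_T\|^2\lesssim M\sigma^{-\gamma}$.

Finally,
$$\mathcal L(\theta)\ge p\,\ell_0(\theta)\ge m_0\langle u_0,\theta\rangle-\frac{\|m_0u_0\|^2}{2p},$$
and $\langle u_0,x_T\rangle=1$. For large $C_2$, it follows that
$$\mathbb E\mathcal L(\theta_T)\ge\sigma^{-\gamma}\Big(1-O\big(\sqrt{M/\sigma}\big)\Big)\ge\tfrac12\sigma^{-\gamma}.\qquad∎$$

### A.6 Proof of Proposition 5

Put $n=\lceil1/(\beta\eta)\rceil\le T$, $c=2-\beta\eta$ and $\alpha=2(1-\beta\eta)/c\ge1-\beta\eta$. The point $z_t$ attains $V_{T+n-t}(\theta_t)$.

Sampling from $\nu$ satisfies (B) with $a=b=1$, so it satisfies (7) with these values of $c$ and $\alpha$. The left side of (7) is the mean of $\Lambda^{\rm H}$. The selector therefore satisfies (7) as well, and hence (6). Iterating gives
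$$\mathbb EV_n(\theta_T)\le\Big(\frac{n+1}{T+n+1}\Big)^{\alpha}V_{T+n}(\theta_0)\le4(\beta\eta T)^{-\alpha}\cdot8\eta TB_T.$$
Since $\beta\eta cn\ge1$, inequality (5) gives $\mathcal L(\theta_T)\le\beta V_n(\theta_T)$. This proves the claim. ∎
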